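# Weighted multi-step dual control for autonomous search with exact exponential convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Yang, Chen and Li bound the limiting error of multi-step dual control for exploration and exploitation (MS-DCEE) by a positive constant. This paper shows that a sufficiently large weight on the exploration term drives the error to zero exponentially fast. We consider a three-dimensional point-source plume with unknown location, emission rate, decay and wind. The source is interior to a convex search area, the agent can make small moves in every direction, and filtering and optimization are exact. With a suitable terminal cost, the result holds for every prediction horizon and needs no terminal constraint, excitation condition or assumed consistency of the estimator. It holds on average under every prior with an atomless location marginal, and for every fixed source and environment near which that prior has polynomial mass. For priors with a bounded location density, no controller converges faster than exponentially in mean square, and the unweighted scheme can fail to converge. For search at a fixed height above the source, a growing weight and a sufficiently long horizon give cumulative squared error of the optimal order $\sqrt n$ over $n$ steps.

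## 1. Introduction

A robot responding to a gas release must reach a source of unknown position from noisy concentration readings. The readings also depend on the release rate and the weather, which are usually uncertain. Each move therefore serves both to approach the source and to learn where it is.

Control-oriented methods emphasize the first purpose. Stochastic model predictive control (SMPC) steers towards the current estimate and can be analysed through terminal costs [2]. Informative path planning, such as infotaxis [3], emphasizes the second. The dual control for exploration and exploitation (DCEE) of Chen, Rhodes and Liu [4] puts a tracking term and a predicted covariance into one cost.

The closest work to ours is that of Tan, Yang, Chen and Li [1], who extend DCEE to a horizon of $N$ steps. Their main result, Theorem 9, states recursive feasibility and

$$
\lim_{t\to\infty}\mathbb E\|x_t-\hat p_t\|\le\left[\frac{N}{\lambda_{\min}(Q)}+\frac{\lambda_{\max}(S)}{\lambda_{\min}^2(Q)}\right]\operatorname{tr}(SW).\tag{1}
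$$

Here $x_t$ is the agent's position, $\hat p_t$ follows the posterior of the source location, $Q,S$ are cost weights, and $W$ bounds the posterior covariance. This bound is positive, grows with $N$, and gives no rate. Its proof uses consistency of the estimator, taken from general results on Bayesian estimation.

To our knowledge, other analyses of DCEE with noisy data, such as the multi-estimator schemes [5, 6], give ultimate error bounds under excitation-type conditions. Dong et al. [7] prove local convergence of a DCEE solver and leave closed-loop convergence open. Outside DCEE, Li et al. [8] prove consistency in Bayesian MPC for a countable parameter set, provided the realized trajectory identifies the parameter. Exponential estimates are known under extended Kalman filter assumptions [9] and for finitely many regularly inspected cells [10]. The difficulty in our setting is to show that the controller itself collects enough information, from an arbitrary posterior on a continuous parameter set.

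We multiply the exploration term of [1] by $1+\mu$ and remove the terminal constraint. Under Assumptions 1 and 2 below, the contributions are as follows.

* For the three-dimensional plume, every $N\ge1$ and every sufficiently large $\mu$, the constant in (1) is replaced by zero, and the agent converges to the true source exponentially fast. This holds on average over the prior (Theorem 5) and, under a prior mass condition, for each fixed source and environment (Theorem 6).
* For priors with a bounded location density, the exponential order cannot be improved, and small weights can fail (Theorem 7).
* The exponential rate uses the singularity of the plume. At a fixed height the field is smooth. There, a linearly growing weight and a horizon long enough to cross the area attain the optimal order of cumulative error (Theorem 8).

Weighting an uncertainty term is a familiar device of explicit dual control [11]. We also borrow the shifted-plan argument of MPC [2], the supermartingale view of posterior uncertainty [12], and the prior-mass and testing method for posterior contraction [13]. The main new step is Lemma 3, which describes what one reading achieves for an arbitrary belief.

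*Notation:* $\|x\|_Q^2=x^\top Qx$, $B(x,r)$ is a closed ball, $\nabla^2$ is the Laplacian, and KL is relative entropy. Positive constants $c,C$ may change from line to line. They never depend on time or on the observed data.

## 2. Problem formulation and motivation

### 2.1 Autonomous search problem

The agent and its sensor obey

$$
x_{t+1}=x_t+u_t,\qquad z_t=(1+\sigma_1\xi_t)M(x_t,\theta)+\sigma_0\nu_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U.
$$

The initial position $x_0$ is fixed. The variables $\xi_t,\nu_t$ are independent standard Gaussians, $\sigma_0>0$, and $\sigma_1\ge0$. The unknown parameter $\theta=(p,q,b,w)$ comprises location, strength, decay and advection, and

$$
M(x,\theta)=\frac q\rho\exp\big(-b\rho+w^\top(x-p)\big),\qquad \rho=\|x-p\|,\quad x,p\in\mathbb R^3.\tag{2}
$$

This includes the plume of [1] after renaming parameters. Taking $\sigma_1=0$ gives additive noise, while $\sigma_1>0$ adds noise proportional to the signal. If the agent lands exactly on $p$, the source is identified and the agent stays there.

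### 2.2 Stochastic model predictive control

Let $\pi$ be the prior of $\theta$, and let $I_t$ be the data up to and including $z_t$. Write $\pi_t$ for the posterior and $\mathbb E_t=\mathbb E[\,\cdot\mid I_t]$. The posterior mean and covariance of $p$ are $\bar p_t$ and $P_t$, and $\hat p_t$ is a posterior sample. Put $v_t=\operatorname{tr}P_t$ and $e_t=x_t-\bar p_t$. The symbols $\mathbb P,\mathbb E$ include averaging over $\theta\sim\pi$, whereas $\mathbb P_\theta,\mathbb E_\theta$ refer to a fixed true parameter.

A *plan* from $x$ is a sequence $\mathbf u=(\mathbf u_0,\dots,\mathbf u_{N-1})\in\mathcal U^N$ whose path $y_0=x$, $y_{k+1}=y_k+\mathbf u_k$ stays in $\mathcal X$. Its tracking cost for a target $p'$ is

$$
T(x,p',\mathbf u)=\sum_{k=0}^{N-1}\big(\|y_k-p'\|_Q^2+\|\mathbf u_k\|_R^2\big)+\|y_N-p'\|_S^2 .
$$

Set $T_t(\mathbf u)=T(x_t,\bar p_t,\mathbf u)$, $A=NQ+S$ and $a_t=\operatorname{tr}(AP_t)$. The SMPC cost is

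$$
\mathbb E_tT(x_t,p,\mathbf u)=T_t(\mathbf u)+a_t .
$$

Its minimizer depends on the posterior only through $\bar p_t$.

## 3. Weighted multi-step dual control for exploration and exploitation

Let $\bar p_{k|t}$ and $P_{k|t}$ be the posterior mean and covariance after hypothetical readings at $y_1,\dots,y_k$. The exploitation and exploration costs of MS-DCEE are

$$
J^{ET}_t(\mathbf u)=\mathbb E_t\Big[\sum_{k=0}^{N-1}\big(\|y_k-\bar p_{k|t}\|_Q^2+\|\mathbf u_k\|_R^2\big)+\|y_N-\bar p_{N|t}\|_S^2\Big],
$$

$$
J^{ER}_t(\mathbf u)=\mathbb E_t\Big[\sum_{k=0}^{N-1}\operatorname{tr}(QP_{k|t})+\operatorname{tr}(SP_{N|t})\Big].
$$

Throughout, including in comparisons with [1], hypothetical readings are averaged under their Bayesian predictive law. The tower property then gives

$$
J_t^{ET}(\mathbf u)+J_t^{ER}(\mathbf u)=T_t(\mathbf u)+a_t .
$$

Thus the unweighted sum equals the SMPC cost: the expected fall in covariance is cancelled by the expected movement of the mean. We instead minimize

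$$
J_t^\mu(\mathbf u)=J_t^{ET}(\mathbf u)+(1+\mu)J_t^{ER}(\mathbf u)=T_t(\mathbf u)+(1+\mu)a_t-\mu G_t(\mathbf u),\tag{3}
$$

where $G_t=a_t-J_t^{ER}\in[0,a_t]$ is the predicted reduction of uncertainty.

Fix a deterministic nondecreasing sequence $\mu_t\ge0$. At time $t$, *weighted MS-DCEE* chooses a plan $\mathbf u^*$ minimizing $J_t^{\mu_t}$ and applies its first input. We write $T_t^*=T_t(\mathbf u^*)$, $G_t^*=G_t(\mathbf u^*)$ and $V_t(\mu)=\min J_t^\mu$.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter $D$. The set $\mathcal U$ is compact and contains $B(0,\bar u)$ for some $\bar u>0$. The parameter lies in a compact set $\Theta$ on which $q>0$, $b\ge0$ and $p\in\mathcal O$, where $\mathcal O$ is a compact convex subset of the interior of $\mathcal X$. The prior law of $p$ has no atoms.

**Assumption 2.** The matrices $Q,R,S$ are positive definite and

$$
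(I+K)^\top S(I+K)-S=-Q-K^\top RK,\tag{4}
$$

where $K(x-y)\in\mathcal U$ and $x+K(x-y)\in\mathcal X$ for all $x\in\mathcal X$, $y\in\mathcal O$.

Equation (4) is the terminal design of [1]. Assumption 2 can always be met by taking $K=-kI$ with $0<k\le\min\{1,\bar u/D\}$, and $S=(Q+k^2R)/(2k-k^2)$.

Choose $r_0\in(0,\bar u/2]$ with $B(y,r_0)\subset\mathcal X$ for all $y\in\mathcal O$. Choose $0<\alpha\le\bar\alpha$ so that the eigenvalues of $Q,R,S,A$ lie in $[\alpha,\bar\alpha]$. Put

$$
\beta=\alpha/\bar\alpha,\qquad \delta=\min\{\beta/48,\ r_0^2/D^2\}.
$$

## 4. Recursive feasibility and convergence

We first study one reading, then the closed loop averaged over the prior, and finally a fixed source.

### 4.1 Variance reduction by one reading

A *belief* is any law on $\Theta$ under which $p$ has no atoms. Given a belief, write $\bar p$ for the mean of $p$, $Y=p-\bar p$ and $v=\mathbb E\|Y\|^2$. Let $z(y)$ denote a fresh reading at $y$. Readings at $y_1,\dots,y_k$ reduce the expected total variance by

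$$
\Delta(y_1,\dots,y_k)=\mathbb E\big\|\mathbb E[Y\mid z(y_1),\dots,z(y_k)]\big\|^2 .
$$

**Lemma 3.** Under Assumption 1, there is $c_1\in(0,1]$ such that every belief has at least one of the following properties.

(i) Some $y\in B(\bar p,r_0)$ satisfies $\Delta(y)\ge c_1\big(v+\|y-\bar p\|^2\big)$.

(ii) For every $y\in\mathcal X\cap B(\bar p,\sqrt v)$, the inequality $\mathbb E[\|Y\|^2\mid z(y)]\le\delta v$ holds with probability at least $1/8$.

*Proof.* See Appendix A.

In case (i) a probing move is worth its cost once $\mu$ is large. Case (ii) covers beliefs whose variance comes from unlikely distant locations. An ordinary reading near the mean then tends to rule those locations out, even if the expected reduction is small.

### 4.2 Recursive feasibility and convergence under the prior

**Lemma 4.** Under Assumptions 1 and 2, the optimization is feasible at every time and has a measurable minimizer. With $\ell_t=\|e_t\|_Q^2+\|u_t\|_R^2$, every $\mu'\ge\mu_t$ satisfies

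$$
\mathbb E_tV_{t+1}(\mu')\le V_t(\mu_t)-\ell_t-\beta\mu_tG_t^*+(\mu'-\mu_t)a_t .\tag{5}
$$

*Proof.* See Appendix B.

**Theorem 5.** Let Assumptions 1 and 2 hold, let $N\ge1$, and put $\mu_*=6/(\beta c_1)$, which is independent of $\pi$ and $x_0$. If $\mu_{t_0}\ge\mu_*$, then for all $t\ge t_0$,

$$
\mathbb E\|x_t-\hat p_t\|^2=\mathbb E\|x_t-p\|^2\le\frac{(1+\mu_t)D^2}{\beta}\exp\Big(-\frac{\beta\delta}{4}\sum_{s=t_0}^{t-1}\frac1{1+\mu_s}\Big).
$$

*Proof.* See Appendix C.

Any constant weight $\mu\ge\mu_*$ therefore gives exponential convergence. We do not compute $c_1$ numerically. The schedule $\mu_t=\log(t+2)$ needs no knowledge of it and gives mean-square error $O(e^{-ct/\log t})$.

### 4.3 Convergence to a fixed source

The main result removes the average over the prior.

**Theorem 6.** Let Assumptions 1 and 2 hold, let $N\ge1$, and use a constant weight $\mu\ge\mu_*$. For all $c_0,\kappa>0$ there are $C<\infty$ and $\gamma\in(0,1)$ with the following property. If the true parameter $\theta_0\in\Theta$, with location $p_0$, satisfies

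$$
\pi(B(\theta_0,\varepsilon))\ge c_0\varepsilon^\kappa\qquad(0<\varepsilon\le1),\tag{6}
$$

then from every $x_0\in\mathcal X$ weighted MS-DCEE is recursively feasible and

$$
\mathbb E_{\theta_0}\big[\|x_t-p_0\|^2+\|\hat p_t-p_0\|^2\big]\le C\gamma^t\qquad(t\ge0).
$$

Moreover, $x_t\to p_0$ exponentially fast, $\mathbb P_{\theta_0}$-almost surely.

*Proof.* See Appendix D.

For the uniform prior on a box $\Theta$, condition (6) holds everywhere with common constants. The bound is then uniform over all sources and environments in $\Theta$.

## 5. Performance studies

### 5.1 Comparison with other controllers

A *controller* is any rule that chooses admissible inputs from past data, possibly with independent randomization.

**Theorem 7.** Let Assumptions 1 and 2 hold.

(i) If $p$ has a bounded prior density, there are $c,C>0$ such that every controller satisfies $\mathbb E\|x_t-p\|^2\ge ce^{-Ct}$ for all $t$.

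(ii) Let $\Theta=\mathcal O\times\{(q,b,w)\}$ and let $x_0$ be interior to $\mathcal O$. There are $\mu_{\rm s},s_1>0$ and a prior with bounded location density such that, for every constant weight $\mu\in[0,\mu_{\rm s})$, almost surely $x_t=\bar p_t=x_0$ and $\|x_t-p\|\ge s_1$ for all $t$.

*Proof.* See Appendix E.

Part (i) shows that the exponential order is optimal. No claim is made about the best constant in the exponent. Part (ii) is a form of incomplete learning, analogous to the confounding beliefs of [14]. The resting plan satisfies the terminal constraint of [1] whenever the terminal set contains zero. Hence that constraint does not remove the example, and consistency of the estimator cannot be taken for granted in closed loop.

### 5.2 Search at a fixed height

In the simulations of [1] the agent flies above a source on the ground. To cover this geometry, take $x,p,w\in\mathbb R^2$ and $\rho=(h^2+\|x-p\|^2)^{1/2}$ in (2), with $h>0$ fixed. Assumptions 1 and 2 are read in the plane. Lemma 4 and its proof are unchanged.

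**Theorem 8.** Consider the fixed-height model under Assumptions 1 and 2.

(i) If $N\ge\lceil D/\bar u\rceil+2$ and $\mu_t=\mu_0(t+1)$ with any $\mu_0>0$, then for all $n\ge1$,

$$
\sum_{t<n}\mathbb E\big[\|x_t-p\|^2+\|u_t\|^2\big]\le C\sqrt n,\qquad \mathbb E\|\bar p_n-p\|^2\le C/\sqrt n .
$$

The constant is independent of the prior.

(ii) Suppose $(q,b,w)$ is known and $p$ has a prior density bounded away from zero on a disc. Then every controller satisfies $\sum_{t<n}\mathbb E\|x_t-p\|^2\ge c\sqrt n$.

*Proof.* See Appendix F.

In this model the guarantee on the agent's position is cumulative, and occasional probing excursions are not excluded.

## 6. Conclusion

For the three-dimensional point-source plume, a sufficiently large exploration weight turns the bounded-error guarantee of MS-DCEE into exponential convergence to the true source, under the assumptions above. Small weights can fail, and the exponential order is optimal. The analysis uses exact posteriors, exact optimization and a continuum of moves. Particle approximations and finite action sets remain to be treated.

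# Appendix

Two elementary facts are used repeatedly. By Cauchy–Schwarz, any square-integrable function $g$ of the readings satisfies

$$
\Delta(y_1,\dots,y_k)\,\mathbb Eg^2\ge(\mathbb E[Y_ig])^2 .\tag{7}
$$

Next, let $\mathcal N_m$ be the Gaussian law with mean $m$ and variance $\sigma_0^2+\sigma_1^2m^2$. The standard deviations $s,s'\ge\sigma_0$ of $\mathcal N_m,\mathcal N_{m'}$ satisfy $|s-s'|\le\sigma_1|m-m'|$. Hence

$$
\mathrm{KL}(\mathcal N_m\|\mathcal N_{m'})\le\frac{(m-m')^2}{2s'^2}+\frac12\Big(\frac s{s'}-\frac{s'}s\Big)^2\le C(m-m')^2 .\tag{8}
$$

In particular, the Fisher information for $m$ is bounded.

## A. Proof of Lemma 3

All constants here are independent of the belief. Step 1 treats $v\le v_0$ for a small constant $v_0\le r_0^2$. Steps 2 and 3 treat $v>v_0$.

*Step 1: small variance.* Put $r=\sqrt v$ and $q_-=\min_\Theta q$. Since $M-q/\rho$ is bounded, each reading has the form

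$$
z=\tilde q/\rho+\eta,\qquad \tilde q=q(1+\sigma_1\xi),\qquad \mathbb E[\eta^2\mid\theta]\le C_0^2 .
$$

For $y\in B(\bar p,r)$ consider the event $H=\{rz(y)\ge q_-/4\}$. With probability at least $3/8$ we have both $\|Y\|\le2r$ and $\xi\ge0$, and then $r\tilde q/\rho\ge q_-/3$. Therefore

$$
\mathbb P(H)\ge 3/8-144C_0^2r^2/q_-^2 .
$$

If $L>1$ and $\|Y\|>Lr$, then $\rho\ge(L-1)r$, and Markov's inequality gives

$$
\mathbb P(H\mid\theta)\le C\big((L-1)^{-2}+r^2\big).
$$

Choose $L$ large and $v_0$ small, so that the first bound is at least $1/4$ and the second is at most $\delta/16$.

Suppose first that $\mathbb E[\|Y\|^2;\|Y\|\le Lr]\le\delta v/16$. Then $\mathbb E[\|Y\|^2;H]\le\delta v/8$, so

$$
\mathbb P\big(H,\ \mathbb E[\|Y\|^2\mid z(y)]>\delta v\big)\le1/8 .
$$

As $\mathbb P(H)\ge1/4$, property (ii) holds.

Otherwise some coordinate $i$ has $\mathbb E[Y_i^2;\|Y\|\le Lr]\ge\delta v/48$. Let $y_\pm$ be obtained by adding $\pm r$ to the $i$th coordinate of $\bar p$, and let $\rho_\pm=\|y_\pm-p\|$. The function $\phi(s)=s^2/(1+s^2)$ is 1-Lipschitz and takes values in $[0,1]$. Since $\rho_-^2-\rho_+^2=4rY_i$,

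$$
Y_i\Big[\phi\Big(\frac{r\tilde q}{\rho_+}\Big)-\phi\Big(\frac{r\tilde q}{\rho_-}\Big)\Big]=\frac{4\tilde q^2r^3Y_i^2}{(\tilde q^2r^2+\rho_+^2)(\tilde q^2r^2+\rho_-^2)}\ge0 .
$$

On $\{\|Y\|\le Lr\}$ we have $\rho_\pm\le(L+1)r$, so the average of this expression over $\xi$ is at least $c_LY_i^2/r$ for some $c_L>0$. Restoring $\eta$ changes each of the two expectations by at most $r\,\mathbb E|Y_i\eta|\le C_0r^2$. Thus

$$
\mathbb E[Y_i\phi(rz(y_+))]-\mathbb E[Y_i\phi(rz(y_-))]\ge c_L\delta r/48-2C_0r^2\ge cr
$$

after decreasing $v_0$. By (7), one of $y_\pm$ has $\Delta\ge cv$. Since $\|y_\pm-\bar p\|^2=v$, property (i) holds.

*Step 2: estimating the logarithm.* Let $m_0=\inf_{\mathcal X\times\Theta}M>0$, and write $\bar g(m)=\int g\,d\mathcal N_m$. We claim that for every $\varepsilon>0$ there is a real function $g$ with

$$
\sup_{m\ge m_0}\int g^2\,d\mathcal N_m<\infty,\qquad |\bar g(m)-\log m|\le\varepsilon(1+m)\quad(m\ge m_0).\tag{9}
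$$

The function $\log\min\{m,1/\varepsilon\}$ is within $\varepsilon m$ of $\log m$ and is eventually constant. It therefore suffices to show that the functions $\bar g$, with $g$ satisfying the first condition in (9), are uniformly dense among continuous functions on $[m_0,\infty)$ vanishing at infinity.

If $\sigma_1=0$, take $g(z)=e^{-kz}$ for $k=1,2,\dots$. Then $\bar g$ is a nonzero multiple of $e^{-km}$, and the Stone–Weierstrass theorem applies.

If $\sigma_1>0$, take $g(z)=e^{\mathrm isz}$ for $s>0$. Then $\bar g$ is a nonzero multiple of $\chi(sm)$, where $\chi(s)=e^{\mathrm is-\sigma_1^2s^2/2}$. Suppose a finite complex measure $\zeta$ on $[m_0,\infty)$ annihilates all these functions. Multiplying by $s^{\mathrm i\tau}$ and integrating over $s$, Fubini's theorem gives

$$
X(\tau)\int m^{-1-\mathrm i\tau}\,\zeta(dm)=0,\qquad X(\tau)=\int_0^\infty s^{\mathrm i\tau}\chi(s)\,ds\qquad(\tau\in\mathbb R).
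$$

The function $X$ is analytic for $|\operatorname{Im}\tau|<1$. It is not identically zero, being the Fourier transform of $u\mapsto e^u\chi(e^u)$. The second factor thus vanishes off a discrete set, and everywhere by continuity. Fourier uniqueness in the variable $\log m$ gives $\zeta=0$. Density follows from the Hahn–Banach theorem, and taking real parts proves (9).

*Step 3: large variance.* Choose $i$ with $\mathbb EY_i^2\ge v_0/3$. Fix a nonzero smooth radial function $\psi\ge0$ supported in $B(0,r_0)$, and put $\varphi(y)=y_i\psi(y)$. With $\rho=\|y-Y\|$, we have in the weak sense on $\mathbb R^3$

$$
-\nabla_y^2\log M(\bar p+y,\theta)=k(\rho):=\rho^{-2}+2b\rho^{-1}.
$$

The strength and the wind have dropped out. Let $\rho'$ be the distance from $Y$ to the reflection of $y$ in the plane $y_i=0$, so that $\rho'^2-\rho^2=4y_iY_i$. Then

$$
\begin{aligned}
-Y_i\int\nabla^2\varphi(y)\log M(\bar p+y,\theta)\,dy
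&=\int_{y_i>0}\varphi(y)\,Y_i\,[k(\rho)-k(\rho')]\,dy\\
&\ge\frac{4Y_i^2}{D^4}\int_{y_i>0}y_i\varphi(y)\,dy=c_2Y_i^2 ,
\end{aligned}
$$

where the nonnegative contribution of $2b/\rho$ was discarded.

Since $1/\rho$ is locally integrable, $\int|\nabla^2\varphi|(1+M)\,dy$ is uniformly bounded. Take expectations and apply (9) with a sufficiently small fixed $\varepsilon$. This gives

$$
\Big|\int\nabla^2\varphi(y)\,\mathbb E[Y_i\,g(z(\bar p+y))]\,dy\Big|\ge c_2v_0/6 .
$$

By (7), some $y\in B(\bar p,r_0)$ has $\Delta(y)\ge c$. As $v+\|y-\bar p\|^2\le2D^2$, property (i) holds. ∎

## B. Proof of Lemma 4

The zero plan is always feasible. The likelihood is positive and bounded, so Bayes' formula defines a posterior equivalent to $\pi$ for every finite sequence of real readings. In particular, every such posterior is a belief.

Because $p$ has no atoms, dominated convergence shows that the joint law of $\theta$ and the hypothetical readings is continuous in the plan, in total variation. The cost $J_t^{ER}$ is a sum of Bayes risks for bounded losses, so it is continuous in the plan. It is also Borel in the data. The feasible sets are nonempty and compact and have a closed graph. The measurable maximum theorem [17, Theorem 18.19] therefore gives a measurable minimizer.

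For a given path, let $\Pi_k=\mathbb E_tP_{k|t}$. By the law of total covariance, $P_t=\Pi_0\succeq\Pi_1\succeq\cdots$. Consequently,

$$
\alpha\Delta(y_1,\dots,y_N)\le G_t(\mathbf u)\le\operatorname{tr}\big(A(P_t-\Pi_N)\big)\le\bar\alpha\Delta(y_1,\dots,y_N).\tag{10}
$$

Form $\mathbf u^+$ by deleting the first input of $\mathbf u^*$ and appending $K(y_N-\bar p_t)$. This plan is determined by $I_t$ and is feasible from $x_{t+1}$, since $\bar p_t\in\mathcal O$. Equation (4) gives

$$
T(x_{t+1},\bar p_t,\mathbf u^+)=T_t^*-\ell_t .\tag{11}
$$

By the tower property,

$$
\mathbb E_t[T_{t+1}(\mathbf u^+)+a_{t+1}]=\mathbb E_tT(x_{t+1},p,\mathbf u^+)=T_t^*-\ell_t+a_t .
$$

Along the extended optimal path, (10) gives

$$
\begin{aligned}
\mathbb E_tJ^{ER}_{t+1}(\mathbf u^+)&=\sum_{k=1}^N\operatorname{tr}(Q\Pi_k)+\operatorname{tr}(S\Pi_{N+1})\\
&\le J_t^{ER}(\mathbf u^*)-\operatorname{tr}\big(Q(P_t-\Pi_N)\big)\le J_t^{ER}(\mathbf u^*)-\beta G_t^* .
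\end{aligned}
$$

Now $V_{t+1}(\mu')\le T_{t+1}(\mathbf u^+)+a_{t+1}+\mu'J_{t+1}^{ER}(\mathbf u^+)$. Taking expectations and using $J_t^{ER}\le a_t$ proves (5). ∎

## C. Proof of Theorem 5

Put $\mathcal E_t=\mathbb E_t\|x_t-p\|^2=\|e_t\|^2+v_t>0$. By (4), the plan generated by $\mathbf u_k=K(y_k-\bar p_t)$ has tracking cost $\|e_t\|_S^2$. Hence (3) gives, for all $\mu\ge0$,

$$
\alpha\mathcal E_t\le V_t(\mu)\le\bar\alpha(1+\mu)\mathcal E_t .\tag{12}
$$

Optimality also gives, for every plan $\mathbf u$,

$$
\mu_tG_t^*\ge\mu_tG_t(\mathbf u)-T_t(\mathbf u).\tag{13}
$$

Fix $t\ge t_0$ and write $\mu=\mu_t$, $V=V_t(\mu)$, $V'=V_{t+1}(\mu)$. We claim that

$$
\mathbb E_t\sqrt{V'}\le\Big(1-\frac{\beta\delta}{4(1+\mu)}\Big)\sqrt V .\tag{14}
$$

By (5), (12) and Jensen's inequality, this holds whenever

$$
\ell_t+\beta\mu G_t^*\ge\alpha\delta\mathcal E_t/2 .\tag{15}
$$

*Case 1: $\|e_t\|^2+\|u_t\|^2\ge\delta v_t$.* Then $\ell_t\ge\alpha\max\{\|e_t\|^2,\delta v_t\}$, which implies (15).

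*Case 2: $\|e_t\|^2+\|u_t\|^2<\delta v_t$ and $G_t^*\ge\alpha c_1v_t/2$.* Since $\mu\ge\mu_*$, we have $\beta\mu G_t^*\ge3\alpha v_t\ge\alpha\mathcal E_t$. Again (15) holds.

*Case 3: $\|e_t\|^2+\|u_t\|^2<\delta v_t$ and $G_t^*<\alpha c_1v_t/2$.* Suppose $\pi_t$ had property (i) of Lemma 3 at a point $y$. Since $\|e_t\|\le\sqrt\delta D\le r_0$, the agent can reach $y$ in one step and then rest. That plan has $G_t\ge\alpha\Delta(y)$ and

$$
T_t\le3\bar\alpha\big(\|e_t\|^2+\|y-\bar p_t\|^2\big)\le3\bar\alpha\Delta(y)/c_1\le\mu\alpha\Delta(y)/2 .
$$

Then (13) gives $G_t^*\ge\alpha\Delta(y)/2\ge\alpha c_1v_t/2$, a contradiction.

So property (ii) holds. It applies at $x_{t+1}$ because $\|x_{t+1}-\bar p_t\|^2\le2\delta v_t\le v_t$. With conditional probability at least $1/8$, therefore,

$$
\mathcal E_{t+1}\le2\|x_{t+1}-\bar p_t\|^2+2\,\mathbb E_{t+1}\|p-\bar p_t\|^2\le6\delta v_t .
$$

On the other hand, (3) and the bound on $G_t^*$ give $V\ge(1+\mu)\alpha v_t/2$. On the event above, (12) yields $V'/V\le12\delta/\beta\le1/4$. Let $Z=\sqrt{V'/V}$. By (5), $\mathbb E_tZ^2\le1$, so

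$$
\mathbb E_tZ=\tfrac12\big(1+\mathbb E_tZ^2-\mathbb E_t(1-Z)^2\big)\le1-\tfrac1{64}.
$$

Since $\beta\delta/4\le1/192$, this proves (14).

Finally, put $U_t=V_t(\mu_t)/(1+\mu_t)\le\bar\alpha D^2$. By the first expression in (3), $V_{t+1}(\mu)/(1+\mu)$ is nonincreasing in $\mu$. Iterating (14) therefore gives

$$
\mathbb EU_t\le\sqrt{\bar\alpha}\,D\;\mathbb E\sqrt{U_t}\le\bar\alpha D^2\prod_{s=t_0}^{t-1}\Big(1-\frac{\beta\delta}{4(1+\mu_s)}\Big).
$$

The theorem follows from $\mathcal E_t\le(1+\mu_t)U_t/\alpha$, since $p$ and $\hat p_t$ have the same law given $I_t$. ∎

## D. Proof of Theorem 6

Write $\mathbb P^\circ,\mathbb E^\circ$ for probability and expectation under $\theta_0$. For $j\ge1$ let

$$
\tau_j=\inf\{s:\|x_s-p_0\|\le2^{-j}\},\qquad B_j=\Theta\cap B(\theta_0,8^{-j}).
$$

Let $\Omega_t=\{x_s\ne p_0\text{ for all }s\le t\}$. Outside $\Omega_t$ the source has been found and both errors vanish. Put $\omega_t=\int\|p-p_0\|\,d\pi_t$.

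*Step 1: change of parameter.* If $\theta\in B_j$ and $\|x-p_0\|>2^{-j}$, then $\|x-p\|\ge2^{-j-1}$ and $\|\nabla_\theta M\|\le C4^j$ along the segment from $\theta_0$ to $\theta$. Hence $|M(x,\theta)-M(x,\theta_0)|\le C2^{-j}$. By (8) and Pinsker's inequality, the two readings can be coupled to differ with probability at most $C2^{-j}$.

Let $Z\in[0,1]$ be a function of $I_t$ that vanishes unless $\tau_j>t$. Couple the two closed loops step by step, average over $B_j$, and use (6). We obtain

$$
\mathbb E^\circ Z\le C(t+1)2^{-j}+c_0^{-1}8^{\kappa j}\,\mathbb E[Z;\theta\in B_j].\tag{16}
$$

*Step 2: the agent comes close.* On $\{\tau_j>t,\ \theta\in B_j\}$ we have $\|x_t-p\|\ge2^{-j-1}$. Theorem 5, Markov's inequality and (16) give, for some $\gamma_0<1$,

$$
\mathbb P^\circ(\tau_j>t)\le C(t+1)2^{-j}+C2^{(3\kappa+2)j}\gamma_0^t .
$$

Choose $\varepsilon>0$ with $2^{(3\kappa+2)\varepsilon}\gamma_0<1$, and set $j_t=\lceil\varepsilon(t+1)\rceil$. Then $\mathbb P^\circ(\tau_{j_t}>t)$ is exponentially small in $t$.

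*Step 3: the posterior concentrates.* Define

$$
E_j=\{\tau_j\le t<\tau_{j+1}\},\quad H_j=E_j\cap\{|z_{\tau_j}|\ge2^{j/2}\},\quad F_j=\{\theta:\|p-p_0\|>2^{1-j/4}\}.
$$

The event $\{\tau_j=s\}$ is determined before $z_s$ is drawn. Under $\theta_0$, the reading at $\tau_j$ has mean at least $c2^j$. Thus

$$
\mathbb P^\circ(E_j\setminus H_j)\le C2^{-j/2}.
$$

For $\sigma_1=0$ this follows from Chebyshev's inequality. For $\sigma_1>0$ it follows because the density of the reading is at most $C2^{-j}$.

Under $\theta\in F_j$, the reading at $\tau_j$ has mean and standard deviation at most $C2^{j/4}$. The Gaussian tail bound gives

$$
\mathbb E[\pi_t(F_j);H_j]=\mathbb P(\theta\in F_j,\ H_j)\le C\exp(-c2^{j/2}).
$$

Apply (16) with index $j+1$ to $Z=\pi_t(F_j)\mathbf 1_{H_j}$. Since $\omega_t\le2^{1-j/4}+D\pi_t(F_j)$, we get

$$
\mathbb E^\circ[\omega_t;E_j]\le C(t+1)2^{-j/4}.
$$

The events $\{\tau_{j_t}>t\}$ and $E_j$, $j\ge j_t$, partition $\Omega_t$. Summing and using Step 2 gives, for some $\gamma_1<1$,

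$$
\mathbb E^\circ[\omega_t;\Omega_t]\le C\gamma_1^t .\tag{17}
$$

Since $\int\|p-p_0\|^2d\pi_t\le D\omega_t$, this proves the bound on $\hat p_t$.

*Step 4: the agent follows the posterior.* As $0\le G_t\le a_t$, optimality gives $T_t^*\le T_t(\mathbf u)+\mu a_t$ for every plan and every data sequence. Comparison with the plan generated by $K$ yields

$$
T_t^*\le\ell_t/\beta+\mu a_t .
$$

Comparison at time $t+1$ with $\mathbf u^+$, using (11), yields

$$
T_{t+1}^*\le T_t^*-\ell_t+C\|\bar p_{t+1}-\bar p_t\|+\mu a_{t+1}.
$$

Moreover, $\|\bar p_t-p_0\|\le\omega_t$ and $a_t\le\bar\alpha D\omega_t$. Hence on $\Omega_{t+1}\subset\Omega_t$,

$$
T_{t+1}^*\le(1-\beta)T_t^*+C(\omega_t+\omega_{t+1}).
$$

By (17), $\mathbb E^\circ[T_t^*;\Omega_t]$ decays exponentially. The bound on $x_t$ follows from $\|x_t-p_0\|^2\le2T_t^*/\alpha+2D\omega_t$. Markov's inequality and the Borel–Cantelli lemma give the almost sure statement. Feasibility was shown in Lemma 4. ∎

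## E. Proof of Theorem 7

*(i)* We use a standard change of measure. Under $\mathbb Q$, let $\theta\sim\pi$ and feed the controller independent $\mathcal N_0$ readings. The path is then independent of $\theta$. Since $\|x-p\|^{-2}$ is locally integrable in $\mathbb R^3$ and the density of $p$ is bounded, $\mathbb E_{\mathbb Q}M(x_s,\theta)^2\le C$. By (8) and the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Ct$ for the joint laws of $\theta$, the random seed and $z_0,\dots,z_{t-1}$.

The bounded density also gives $\varepsilon>0$, independent of $t$ and the controller, such that $E=\{\|x_t-p\|>\varepsilon\}$ has $\mathbb Q(E)\ge1/2$. By data processing,

$$
Ct\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2 .
$$

Thus $\mathbb E\|x_t-p\|^2\ge\varepsilon^2e^{-2Ct}/4$.

*(ii)* For a unit vector $\mathbf n$, a source at $x_0+s\mathbf n$ produces at $x_0$ the concentration $qs^{-1}e^{-s(b+w^\top\mathbf n)}$. For small $s$ this has a strictly negative derivative, and it tends to infinity as $s\downarrow0$, uniformly in $\mathbf n$. For large $m_1$, each level $m\in[m_1,2m_1]$ is therefore attained at a unique small radius $s(m,\mathbf n)$, with $x_0+s(m,\mathbf n)\mathbf n\in\mathcal O$. This radius is smooth, has $\partial_ms<0$, and is at least some $s_1>0$.

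Draw $m$ uniformly from $[m_1,2m_1]$. Given $m$, draw $\mathbf n$ with spherical density proportional to $1/s(m,\mathbf n)$. Set $p=x_0+s(m,\mathbf n)\mathbf n$. Then $p$ has a bounded density, $\|p-x_0\|\ge s_1$, and $\mathbb E[p\mid m]=x_0$.

Readings at $x_0$ depend on $p$ only through $m$. While the agent rests, the law of $p$ given $m$ is therefore unchanged, and $\bar p_t=x_0$. For any such belief and any plan, we claim that

$$
\Delta(y_1,\dots,y_N)\le C\sum_{k=1}^N\|y_k-x_0\|^2 .\tag{18}
$$

If some $\|y_k-x_0\|>s_1/2$, this follows from $\Delta\le D^2$. Otherwise $|M(y_k,\theta)-m|\le C\|y_k-x_0\|$ for all $k$. Let $\mathbf z$ be the hypothetical readings, and let $\mathrm I(p;\mathbf z\mid m)$ be their conditional mutual information with $p$. Jensen's and Pinsker's inequalities give

$$
\Delta\le\mathbb E\big\|\mathbb E[p\mid\mathbf z,m]-\mathbb E[p\mid m]\big\|^2\le\frac{D^2}2\,\mathrm I(p;\mathbf z\mid m)\le\frac{D^2}2\sum_k\mathbb E\,\mathrm{KL}(\mathcal N_{M(y_k,\theta)}\|\mathcal N_m).
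$$

Now (8) proves (18).

By (10) and (18), $G_t(\mathbf u)\le C'T_t(\mathbf u)$ for a constant $C'$. For $\mu<\mu_{\rm s}:=1/C'$, the quantity $T_t-\mu G_t$ is zero for the resting plan and positive for every other plan. By induction the agent never moves. ∎

## F. Proof of Theorem 8

*Step 1: three readings reduce the variance.* We show that every belief admits three points of $B(\bar p,r_0)$ with $\Delta\ge cv^2$. After exchanging coordinates if necessary, assume $\mathbb EY_1^2\ge v/2$. Let $f(y)=\log\rho+b\rho$ with $\rho=(h^2+\|y\|^2)^{1/2}$.

For three vectors $\mathbf d=(d_1,d_2,d_3)$ with sum zero, the wind factors of the displacements cancel:

$$
\prod_{j=1}^3M(\bar p+rd_j,\theta)=M(\bar p,\theta)^3\,\Phi_{\mathbf d}(r),\qquad \Phi_{\mathbf d}(r)=\exp\Big(3f(Y)-\sum_jf(Y-rd_j)\Big).
$$

Taylor expansion gives

$$
\Phi_{\mathbf d}(r)-\Phi_{\mathbf d}(-r)=\frac{r^3}3\sum_j(d_j\cdot\nabla)^3f(Y)+O(r^5).
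$$

Take $\mathbf d=((2,0),(-1,0),(-1,0))$ and $\mathbf d'=((-2,0),(1,1),(1,-1))$. The corresponding operators $\sum_j(d_j\cdot\nabla)^3$ are $6\partial_1^3$ and $-6\partial_1^3+6\partial_1\partial_2^2$. Hence

$$
\Psi:=2[\Phi_{\mathbf d}(r)-\Phi_{\mathbf d}(-r)]+\Phi_{\mathbf d'}(r)-\Phi_{\mathbf d'}(-r)=2r^3\partial_1\nabla^2f(Y)+O(r^5).
$$

Direct differentiation gives

$$
\partial_1\nabla^2f(Y)=-Y_1\Big(\frac{8h^2}{\rho^6}+\frac b{\rho^3}+\frac{3bh^2}{\rho^5}\Big).
$$

Reflection of the first coordinate maps each triple to its negative, up to order. So $\Psi=0$ whenever $Y_1=0$. As $\Psi$ is smooth, it factors as $\Psi=r^3Y_1\Gamma(r,Y,b)$ with $\Gamma$ continuous and $\Gamma(0,Y,b)<0$. By compactness, there is a fixed $r\in(0,r_0/2]$ with $\Gamma(r,Y,b)\le-c$ for all $\|Y\|\le D$ and all admissible $b$. Therefore

$$
-\mathbb E[Y_1M(\bar p,\theta)^3\Psi]\ge cv .
$$

The quantity $M(\bar p,\theta)^3\Psi$ is a fixed linear combination of four products of concentrations. Each product is the conditional mean, given $\theta$, of the product $g$ of three independent readings. Also $\mathbb Eg^2\le C$, because $M$ is bounded. One of the four has $|\mathbb E[Y_1g]|\ge cv$, and (7) gives $\Delta\ge cv^2$.

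*Step 2: upper bound.* From any state, the first of these points can be reached in $\lceil D/\bar u\rceil$ steps, and each of the others in one more. Tracking costs are uniformly bounded. So (10) and (13), which hold in the plane as well, give

$$
\beta\mu_tG_t^*\ge\max\{0,\ c(t+1)v_t^2-C\}.
$$

It follows that

$$
(1+\mu_0)a_t-\beta\mu_tG_t^*\le C'/\sqrt{t+1}.
$$

This is immediate when $c(t+1)v_t^2\le2C$. Otherwise the left side is at most $(1+\mu_0)\bar\alpha v_t-c(t+1)v_t^2/2$, whose maximum over $v_t$ is $O(1/(t+1))$. Substituting in (5),

$$
\mathbb E_tV_{t+1}(\mu_{t+1})\le V_t(\mu_t)-\ell_t-a_t+C'/\sqrt{t+1}.
$$

Sum over $t<n$ and use $\ell_t+a_t\ge\alpha(\mathbb E_t\|x_t-p\|^2+\|u_t\|^2)$. This proves the cumulative bound. Since $\mathbb Ev_t$ is nonincreasing, it also gives $n\,\mathbb Ev_n\le C\sqrt n$, which is the bound on $\bar p_n$.

*Step 3: lower bound.* We adapt the argument used by Keskin and Zeevi [15] in dynamic pricing, which rests on the van Trees inequality [16]. The prior dominates a positive multiple of a density $f_0$ that is the square of a smooth function supported in the disc. It suffices to prove the bound under $f_0$, which has finite Fisher information.

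Choose a unit vector $\mathbf n\perp w$. Then $|\mathbf n^\top\nabla_pM(x,\theta)|\le C\|x-p\|$. Let $\mathcal S_t$ be the derivative with respect to $p$, in direction $\mathbf n$, of the log joint density of $(p,z_0,\dots,z_{t-1})$ given the controller's random seed. Integration by parts gives

$$
\mathbb E[\mathbf n^\top(x_t-p)\,\mathcal S_t]=1 .
$$

The score $\mathcal S_t$ is the prior score plus orthogonal martingale differences, one for each reading. Put $\mathcal R_n=\sum_{t<n}\mathbb E\|x_t-p\|^2$. Since the Fisher information of $\mathcal N_m$ is bounded, $\mathbb E\mathcal S_t^2\le C(1+\mathcal R_n)$ for $t<n$. Cauchy–Schwarz gives $\mathbb E\|x_t-p\|^2\ge c/(1+\mathcal R_n)$. Summing yields $\mathcal R_n(1+\mathcal R_n)\ge cn$, and hence $\mathcal R_n\ge c\sqrt n$. ∎
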